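# Acceleration under the angle condition without line search for smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of memory gradient methods is commonly secured by the angle condition: every step makes an angle of at most $\theta<\pi/2$ with the negative gradient. Narushima (2006) used this condition, with $\theta=\pi/4$, to dispense with line searches. We show that it is compatible with acceleration for every $\theta>0$. Let $f$ be convex, with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. Given $L$ and $N$, our method obeys the angle condition at every step, uses one gradient per iteration and no function values, and has error at most $C_\theta 4^{\log^*N}LR^2/N^2$ after $N$ iterations, in every dimension. For $\theta=0$ and predetermined step sizes, the optimal exponent is only $1.2715\ldots$. If $\theta>\pi/4$ and $R$ is also given, we obtain the optimal order $LR^2/N^2$ by following the queries of Nesterov's method exactly. The general theorem on following queries that we use for this fails in high dimension for every $\theta\le\pi/4$.

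*Mathematics Subject Classification.* 90C25, 90C06, 90C60, 65K05.

*Key words and phrases.* Convex optimization, memory gradient method, angle condition, acceleration, worst-case complexity.

## §1. Introduction

The subject of this paper is the problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

where $f$ is convex and its gradient $g$ is $L$-Lipschitz in the Euclidean norm. We write $g_k=g(x_k)$, denote the minimum value by $f^*$, and let $R$ bound the distance from $x_0$ to a minimizer. The methods that we study have the form

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k. \tag{1.2}$$

Memory gradient methods go back to Miele and Cantrell [9] and Cragg and Levy [2]. They try to speed up steepest descent by adding stored vectors to $-g_k$. A standard way to make such a method converge is to impose the *angle condition*

$$-g_k^Ts_k\ \ge\ \cos\theta\,\|g_k\|\,\|s_k\| \tag{1.3}$$

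with a fixed $\theta<\pi/2$; see [15]. Narushima [10] proved that (1.3) still gives global convergence when the line search is replaced by the explicit step size of Sun and Zhang [17]. He also proved that the directions of Narushima and Yabe [11] satisfy (1.3) with $\theta=\pi/4$. The rate of convergence and the choice of parameters were left for further study.

This raises a basic question. Memory is introduced to do better than steepest descent, while (1.3) forces every step to resemble steepest descent. How much acceleration does (1.3) permit?

The estimates available for arbitrary directions satisfying (1.3) have the order of steepest descent; see, for example, [3]. Without (1.3), the optimal error of deterministic first-order methods in high dimension has order $LR^2/N^2$ [12]. Nesterov's method [13] attains it, but its steps may even be ascent directions. At the other extreme, $\theta=0$, only the step sizes are free. Here Altschuler and Parrilo [1] obtained the order $LR^2/N^p$, where

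$$p=\log_2(1+\sqrt2)=1.2715\ldots.$$

This exponent is optimal for predetermined step sizes (Ye and Liu [18], Jeong and Hong [6]). A recent preprint [20] obtains a slightly larger one with adaptive step sizes. We know of no earlier method that satisfies (1.3) at every step and has a better dimension-free exponent on this class of functions.

We prove that every positive angle permits the full exponent $2$. Let $\log^*N$ be the number of times that $\log_2$ must be applied to $N$ to obtain a number at most $1$. Thus $\log^*N\le5$ for $N\le2^{65536}$. Our main result, Theorem 4.2, gives for each $\theta\in(0,\pi/2)$, $L$ and $N$ a method without line search that satisfies (1.3) and

$$f(x_N)-f^*\ \le\ C\,4^{\log^*N}\Big(\frac{\ln(2/\theta)}{\theta^2}\Big)^{2-p}\frac{LR^2}{N^2}, \tag{1.4}$$

where $C$ is an absolute constant. The bound improves on $N^{-p}$ even for shrinking angles $\theta=N^{-a}$ with $0<a<1/2$. For $\theta>\pi/4$ and known $R$, a second method removes the factor $4^{\log^*N}$.

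The directions of the first method are $d_k=-g_k+\beta_kr_k$, where $r_k$ points to a stored target. They obey the angle condition of [10], but they are not of the special form of [11], and the function values need not decrease monotonically.

The construction builds on several known ideas. Its outer loop is Güler's accelerated proximal point method [4] with an inexact inner solver, as in [7]. Targets are approached by a greedy projection of the kind used in matching pursuit [8], and are corrected by projection onto a hyperplane, as in Solodov and Svaiter [16]. Its innermost loop is the schedule of [1], for which we use an inequality of Zhang and Jiang [19]. The new point is that momentum can be carried by steps satisfying (1.3), with a guarantee that survives when the construction is applied to its own output.

Section 2 fixes the class of methods and introduces the basic step. Section 3 shows how to accelerate a method within this class. Section 4 chooses the parameters and proves (1.4). Section 5 treats the threshold $\pi/4$, and Section 6 concludes.

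## §2. General iterative method under the angle condition

Fix $\theta\in(0,\pi/2)$. A step $s$ from $x$ is *admissible* if $-g(x)^Ts\ge\cos\theta\,\|g(x)\|\|s\|$. In particular, the zero step is admissible.

**Algorithm 2.1. (General method under the angle condition)**

Step 0. *Take $x_0\in\mathbf R^n$ and put $k:=0$.*

Step 1. *Evaluate $g_k$. If $g_k=0$, stop.*

Step 2. *Using only $g_0,\dots,g_k$ and given constants, choose an admissible step $s_k$ from $x_k$, or stop.*

Step 3. *Put $x_{k+1}=x_k+s_k$, increase $k$ by one and return to Step 1.*

There are no trial points: the gradient is evaluated only at the iterates. After a stop, all later iterates are defined to equal the last one. A zero gradient solves the problem, so in proving upper bounds we assume that none occurs at an iterate.

**Assumption 2.2.**

(A1) *The function $f$ is convex on $\mathbf R^n$ and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.*

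(A2) *The gradient $g$ is $L$-Lipschitz on $\mathbf R^n$.*

This assumption is in force throughout. Dividing $f$ by $L$ changes no angle, so we take $L=1$ in all algorithms and proofs. For all $x$ and $u$ we then have the standard inequalities [14, Section 2.1]

$$\tfrac12\|g(u)-g(x)\|^2\le f(u)-f(x)-g(x)^T(u-x)\le\tfrac12\|u-x\|^2. \tag{2.1}$$

They imply that $y=x-g(x)$ satisfies

$$2\big(f(y)-f(u)\big)+\|y-u\|^2\le\|x-u\|^2. \tag{2.2}$$

Long steps are necessary for acceleration. Under the hypotheses of [10, Lemma 2.3], the steps satisfy $\|s_k\|\le\|g_k\|$. Take $n=1$, $x_0=R$ and $\gamma=R/(2N)$. Let $f(x)=x^2/2$ for $|x|\le\gamma$, and $f(x)=\gamma|x|-\gamma^2/2$ otherwise. Such steps give $x_N\ge R/2$, and hence $f(x_N)-f^*\ge R^2/(8N)$.

We now define the step that we shall use instead. Put

$$\sigma=\sin\theta,\qquad q=(1-\sigma^2/16)^{1/2}.$$

For a target $w$, let $r=w-x$. The *pursuit step* from $x$ towards $w$ is

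$$s=\alpha d,\qquad d=-g(x)+\sigma\frac{\|g(x)\|}{\|r\|}\,r,\qquad \alpha=\frac{d^Tr}{\|d\|^2}, \tag{2.3}$$

with $s=0$ if $r=0$.

**Lemma 2.3.** *If $g(x)^Tr\le\frac\sigma2\|g(x)\|\|r\|$, then the pursuit step is admissible and $\|r-s\|\le q\|r\|$.*

*Proof.* Let $r\ne0$ and write $g=g(x)$. Squaring $\|d+g\|=\sigma\|g\|$ gives

$$-2g^Td=\|d\|^2+\cos^2\theta\,\|g\|^2\ge2\cos\theta\,\|g\|\|d\|.$$

By hypothesis, $d^Tr\ge\frac\sigma2\|g\|\|r\|>0$. Thus $\alpha>0$ and $s$ is admissible. Since $\|d\|\le2\|g\|$, we also have

$$\|r-s\|^2=\|r\|^2-\frac{(d^Tr)^2}{\|d\|^2}\le q^2\|r\|^2.\qquad\square$$

## §3. The accelerated method without line search

We need a guarantee that is strong enough to be accelerated and that the accelerated method inherits.

**Definition 3.1.** Let $\lambda>0$ and $K\ge1$. A *$(T,\lambda,K)$-routine* starts from an arbitrary iterate $x$, performs at most $T$ iterations of Algorithm 2.1, ends at an iterate $x^+$, and returns vectors $y,z$ such that

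$$2\lambda\big(f(y)-f(u)\big)+\|z-u\|^2+\frac{\rho^2}{K^2}\le\|x-u\|^2\qquad\text{for all }u\in\mathbf R^n, \tag{3.1}$$

where $\rho=\max\{\|x^+-x\|,\|y-x\|,\|z-x\|\}$.

The vectors $y$ and $z$ need not be iterates. The constants $T$ and $K$ may always be increased. Without the term $\rho^2/K^2$, (3.1) is the usual inequality for a proximal step with parameter $\lambda$. That extra term will pay for the errors of pursuit.

To accelerate a routine, we must call it at an extrapolated point $w$, which may be unreachable by admissible steps. We therefore pursue $w$ whenever Lemma 2.3 applies. When it does not apply, we move the target towards the iterate.

**Algorithm 3.2. (Calling a routine at a target)**

Step 0. *Take the current iterate $x$, a target $w$, a $(T,\lambda,K)$-routine and an integer $\ell\ge1$. Put $\xi_0=x$, $w_0=w$ and $i:=0$.*

Step 1. *Put $G_i=g(\xi_i)$ and $r_i=w_i-\xi_i$.*

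(a) *If $G_i^Tr_i\le\frac\sigma2\|G_i\|\|r_i\|$, obtain $\xi_{i+1}$ by the pursuit step towards $w_i$, and put $t_i=0$.*

(b) *Otherwise put $\xi_{i+1}=\xi_i$ and $t_i=\min\big\{G_i^Tr_i/\|G_i\|^2,\ \lambda-\sum_{j<i}t_j\big\}$.*

*In both cases put $w_{i+1}=w_i-t_iG_i$.*

Step 2. *If $\sum_{j\le i}t_j=\lambda$, exit and return $y=\lambda^{-1}\sum_{j\le i}t_j\xi_j$ and $z=w_{i+1}$. Otherwise increase $i$ by one, and go to Step 1 if $i<\ell$.*

Step 3. *Run the routine from $\xi_\ell$, with outputs $\hat y,\hat z$. Put $\Lambda=\lambda+\sum_jt_j$ and $\bar z=\hat z+w_\ell-\xi_\ell$. Return*

$$y=\frac1\Lambda\Big(\lambda\hat y+\sum_jt_j\xi_j\Big),\qquad z=w+\frac\lambda\Lambda(\bar z-w).$$

The algorithm takes at most $T+\ell$ steps, all of them admissible.

**Lemma 3.3.** *Let $K\ge64\sigma^{-3}$ and $D=\|x-w\|$, and let $x^+$ be the last iterate of Algorithm 3.2. There is a number $e\ge0$ such that*

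$$\|z-w\|\le e,\qquad\|x^+-y\|\le2e,\qquad\|y-w\|\le D+e, \tag{3.2}$$

*and, for all $u$,*

$$2\lambda\big(f(y)-f(u)\big)+\|z-u\|^2+\frac{e^2}{12K^2}\le\|w-u\|^2+3K^2q^{2\ell}D^2. \tag{3.3}$$

*Proof.* Let $S=\sum_i\|w_{i+1}-w_i\|^2$. Let $\rho$ be the quantity of Definition 3.1 for the run in Step 3, with $\rho=0$ if the algorithm exits in Step 2. We take

$$e=K\sqrt S+\rho+q^\ell D.$$

Every pass through Step 1 satisfies $\|w_{i+1}-w_i\|\le\|r_i\|$. If a pass uses (b) and does not lead to an exit, then $t_i=G_i^Tr_i/\|G_i\|^2$, and so

$$\|w_{i+1}-w_i\|>\tfrac\sigma2\|r_i\|,\qquad\|r_{i+1}\|^2=\|r_i\|^2-\|w_{i+1}-w_i\|^2. \tag{3.4}$$

Together with Lemma 2.3, this gives $\|r_{i+1}\|\le q\|r_i\|$ for every pass without an exit. In particular, $r_\ell=w_\ell-\xi_\ell$ has norm at most $q^\ell D$ if Step 3 is reached.

We first prove (3.2). Suppose that the first use of (b) leads to an exit, at pass $i$. Then $y=x^+=\xi_i$, $\|y-w\|=\|r_i\|\le D$ and $\|z-w\|=\sqrt S$, so (3.2) holds.

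In every other case, all the $w_i$, and all the $\xi_i$ with $t_i>0$, lie within $K\sqrt S$ of $w$. This is trivial if (b) is never used. If it is first used at pass $i_0$, then $w_{i_0}=w$, and by (3.4) each of these distances is at most

$$\sum_{i\ge i_0}\|r_i\|\le\frac{\|r_{i_0}\|}{1-q}\le\frac{32}{\sigma^2}\cdot\frac{2\sqrt S}{\sigma}\le K\sqrt S.$$

If Step 3 is reached, it follows that $x^+$, $\hat y$ and $\bar z$ lie within $e$ of $w$. Hence, with or without an exit, $x^+$, $y$ and $z$ lie within $e$ of $w$. This proves (3.2).

We turn to (3.3). In case (b), convexity gives

$$G_i^T(w_i-u)=G_i^Tr_i+G_i^T(\xi_i-u)\ge t_i\|G_i\|^2+f(\xi_i)-f(u).$$

Expanding $\|w_i-t_iG_i-u\|^2$, we obtain

$$2t_i\big(f(\xi_i)-f(u)\big)+\|w_{i+1}-u\|^2+\|w_{i+1}-w_i\|^2\le\|w_i-u\|^2. \tag{3.5}$$

This inequality is trivial in case (a). If Step 3 is reached, then

$$\|\bar z-u\|^2-\|w_\ell-u\|^2=\|\hat z-u\|^2-\|\xi_\ell-u\|^2+2r_\ell^T(\hat z-\xi_\ell).$$

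The last term is at most $\rho^2/(2K^2)+2K^2q^{2\ell}D^2$. Adding (3.1) to the inequalities (3.5) and using convexity, we get

$$2\Lambda\big(f(y)-f(u)\big)+\|\bar z-u\|^2+S+\frac{\rho^2}{2K^2}\le\|w-u\|^2+2K^2q^{2\ell}D^2. \tag{3.6}$$

After an exit, (3.6) follows from (3.5) alone, with $\Lambda=\lambda$ and $\bar z=z$. In both cases $\omega=\lambda/\Lambda$ lies in $[1/2,1]$, and

$$\|z-u\|^2\le\omega\|\bar z-u\|^2+(1-\omega)\|w-u\|^2.$$

Multiplying (3.6) by $\omega$ therefore yields

$$2\lambda\big(f(y)-f(u)\big)+\|z-u\|^2+\frac S2+\frac{\rho^2}{4K^2}\le\|w-u\|^2+2K^2q^{2\ell}D^2.$$

Since $e^2\le3(K^2S+\rho^2+q^{2\ell}D^2)$, this implies (3.3). $\square$

Define $a_0=0$ and $a_j=\frac12\big(1+(1+4a_{j-1}^2)^{1/2}\big)$. For $j\ge1$ we have

$$a_j^2-a_j=a_{j-1}^2,\qquad\max\{1,j/2\}\le a_j\le j. \tag{3.7}$$

**Algorithm 3.4. (Acceleration of a routine)**

Step 0. *Take the current iterate $x$, a $(T,\lambda,K)$-routine and integers $b,\ell\ge1$. Put $y_0=z_0=x$ and $j:=1$.*

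Step 1. *Put $\tau_j=1/a_j$ and $W_j=(1-\tau_j)y_{j-1}+\tau_jz_{j-1}$.*

Step 2. *Run Algorithm 3.2 from the current iterate with target $W_j$. Call its outputs $y_j,\zeta_j$, and put $z_j=z_{j-1}+a_j(\zeta_j-W_j)$.*

Step 3. *If $j=b$, return $y_b,z_b$. Otherwise increase $j$ by one and go to Step 1.*

**Theorem 3.5.** *If $K\ge64\sigma^{-3}$ and $\ell\ge64\sigma^{-2}\ln(35bK)$, then Algorithm 3.4 is a $\big(b(T+\ell),\ a_b^2\lambda,\ 35bK\big)$-routine.*

*Proof.* The bound on the number of steps is clear. Let $D_j$ and $e_j$ be the quantities of Lemma 3.3 for the $j$-th call, and put $E=\max_ja_je_j$. Then $e_j\le E$ for every $j$.

Fix $u$ and put $u_j=(1-\tau_j)y_{j-1}+\tau_ju$. We have

$$W_j-u_j=\tau_j(z_{j-1}-u),\qquad\zeta_j-u_j=\tau_j(z_j-u),$$

and $f(u_j)\le(1-\tau_j)f(y_{j-1})+\tau_jf(u)$. Apply (3.3) at $u_j$ and multiply by $a_j^2$. By (3.7), the quantity

$$\Psi_j=2\lambda a_j^2\big(f(y_j)-f(u)\big)+\|z_j-u\|^2$$

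satisfies

$$\Psi_j+\frac{(a_je_j)^2}{12K^2}\le\Psi_{j-1}+3K^2q^{2\ell}(a_jD_j)^2. \tag{3.8}$$

We bound the last term by means of $E$. Let $V_j=\|z_j-y_j\|$. By (3.2), the $j$-th call starts within $2E$ of $y_{j-1}$. Hence $D_j\le2E+\tau_jV_{j-1}$. Using (3.2) again, we find

$$\begin{aligned}V_j&\le\|z_j-z_{j-1}\|+\|z_{j-1}-W_j\|+\|W_j-y_j\|\\&\le E+(1-\tau_j)V_{j-1}+D_j+E\ \le\ V_{j-1}+4E.\end{aligned}$$

Thus $V_j\le4jE$ and $a_jD_j\le6bE$. The hypothesis on $\ell$ gives

$$q^{2\ell}\le\exp(-\ell\sigma^2/16)\le(35bK)^{-4}.$$

The last terms in (3.8) therefore sum to at most $108K^2b^3q^{2\ell}E^2\le E^2/(24K^2)$. Summing (3.8), we obtain

$$\Psi_b+\frac{E^2}{24K^2}\le\|x-u\|^2.$$

Finally, $\|z_b-x\|\le bE$ and $\|y_b-x\|\le5bE$, and the last iterate lies within $7bE$ of $x$. Since $24\cdot7^2\le35^2$, inequality (3.1) holds with the stated constants. $\square$

## §4. Choice of parameters

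Theorem 3.5 multiplies $\lambda$ by at least $b^2/4$. It multiplies $T$ by nearly $b$, provided that $\ell$ is small compared with $T$. Because $\ell$ is only logarithmic in $b$, each level can be far longer than the one below it, and very few levels are needed.

At the lowest level we use the silver schedule [1]. Let $h^{(0)}$ be the empty list, and put

$$h^{(\nu+1)}=\big(h^{(\nu)},\ 1+(1+\sqrt2)^{\nu-1},\ h^{(\nu)}\big).$$

With $m=2^\nu$, the list $h^{(\nu)}$ has $M=m-1$ entries $h_0,\dots,h_{M-1}$, whose sum is $\Lambda=m^p-1$. Zhang and Jiang [19, Definition 2.7, Example 2.10 and Theorem 3.1] proved that the iteration $x_{i+1}=x_i-h_ig_i$, from any starting point, satisfies

$$\begin{aligned}&\|x_M-u\|^2-\|x_0-u\|^2+\Lambda(\Lambda+1)\|g_M\|^2\\&\qquad\le2\sum_{i<M}h_i\Big(f(x_i)+g_i^T(u-x_i)+\tfrac12\|g_i\|^2-f(x_M)\Big)\end{aligned}\tag{4.1}$$

for $u=x^*$.

**Lemma 4.1.** *For $\nu\ge1$, this iteration satisfies $f(x_M)-f^*\le\|x_0-x^*\|^2/(2\Lambda)$. For $\nu\ge2$, it is an $(m,\Lambda/2,3)$-routine with outputs $y=x_M$ and $z=(x_0+x_M)/2$.*

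*Proof.* Both sides of (4.1) are affine in $u$, with the same linear part $2(x_0-x_M)^Tu$. Hence (4.1) holds for every $u$. By (2.1),

$$f(x_i)+g_i^T(u-x_i)+\tfrac12\|g_i\|^2\le f(u)+g_i^Tg(u)-\tfrac12\|g(u)\|^2.$$

With $\rho=\|x_M-x_0\|$, it follows that

$$\begin{aligned}2\Lambda\big(f(x_M)-f(u)\big)+\|x_M-u\|^2-\|x_0-u\|^2&\le2(x_0-x_M)^Tg(u)-\Lambda\|g(u)\|^2\\&\le\rho^2/\Lambda.\end{aligned}$$

The first inequality at $u=x^*$ proves the first assertion. For the second, divide by $2$ and use

$$\|z-u\|^2=\tfrac12\|x_M-u\|^2+\tfrac12\|x_0-u\|^2-\tfrac14\rho^2.$$

As $\Lambda\ge4$ for $\nu\ge2$, we obtain (3.1) with $\lambda=\Lambda/2$ and with $\rho^2/8$ in place of $\rho^2/K^2$. $\square$

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For every $\theta\in(0,\pi/2)$, $L>0$ and $N\ge1$, there is an instance of Algorithm 2.1, depending only on $\theta$, $L$ and $N$, such that under Assumption 2.2*

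$$f(x_N)-f^*\le C\,4^{\log^*N}\Big(\frac{\ln(2/\theta)}{\theta^2}\Big)^{2-p}\frac{LR^2}{N^2}.$$

*It stores $O(1+\log^*N)$ vectors.*

*Proof.* Put $K_0=64\sigma^{-3}$, and let $m$ be the least power of two with $m\ge64\sigma^{-2}\ln K_0$. Then $256\le m\le K_0^2$, and $m$ is at most an absolute constant times $\theta^{-2}\ln(2/\theta)$. It suffices to bound the error by an absolute constant times $4^{\log^*N}m^{2-p}R^2/N^2$.

If $N<46m$, we use the longest schedule $h^{(\nu)}$ with at most $N$ entries. Its sum is at least $N^p/5$. By Lemma 4.1, the error is at most

$$3R^2/N^p\le3(46m)^{2-p}R^2/N^2.$$

Now let $N\ge46m$, and let $P\ge2$ be the largest power of two with $23mP\le N$. Define

$$c_1=6,\qquad c_{j+1}=2^{c_j/2},$$

so that the sequence begins $6,8,16,256$. Let $J$ be the least index with $2^{c_J}\ge P$. Put

$$P_0=1,\qquad P_j=2^{c_j}\ \ (1\le j<J),\qquad P_J=P.$$

We first bound $J$. Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(j+1)=2^{\mathrm{tw}(j)}$. The inequality $c_j\ge4\,\mathrm{tw}(j-1)$ holds for $j=1,2$. If it holds for some $j\ge2$, then $c_{j+1}\ge\mathrm{tw}(j)^2\ge4\,\mathrm{tw}(j)$. Consequently $2^{c_j}\ge\mathrm{tw}(j)$ for all $j$, and $J\le\log^*N$.

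Start from the routine of Lemma 4.1, regarded as a $(T_0,\lambda_0,K_0)$-routine with $T_0=m$ and $\lambda_0=(m^p-1)/2$. For $j=1,\dots,J$, apply Algorithm 3.4 to the preceding routine with

$$b_j=P_j/P_{j-1},\qquad\ell_j=3m\log_2P_j.$$

Each $b_j$ is an integer at least $2$, so $j\le\log_2P_j$. Put $K_j=35^jP_jK_0$. Since $\ln K_0\ge4$, we have

$$64\sigma^{-2}\ln K_j\le m+\frac m4\big(j\ln35+\ln P_j\big)\le\ell_j. \tag{4.2}$$

Theorem 3.5 thus applies at every level. It gives $(T_j,\lambda_j,K_j)$-routines with $T_j=b_j(T_{j-1}+\ell_j)$ and $\lambda_j=a_{b_j}^2\lambda_{j-1}$. As $\ell_j\le3mc_j$, and $P_{j-1}=c_j^2$ for $2\le j\le J$, we obtain

$$\frac{T_J}{P}=m+\sum_{j=1}^J\frac{\ell_j}{P_{j-1}}\le m+18m+\sum_{j\ge2}\frac{3m}{c_j}\le20m.$$

By (3.7),

$$\frac{m^pP^2}{4^{J+1}}\le\lambda_J\le m^2P^2\le K_J^4. \tag{4.3}$$

Run the last routine from $x_0$. Inequality (3.1) at $u=x^*$ shows that

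$$f(y)-f^*\le\frac{R^2}{2\lambda_J},\qquad\|x^+-y\|\le2K_JR.$$

It remains to obtain an iterate with a comparable value. From $x^+$, take pursuit steps towards $y$ while $g(x)^T(y-x)<0$, but at most $3mP$ of them, and then stop. Lemma 2.3 applies to these steps, and the total number of iterations is at most $23mP\le N$.

If the final iterate satisfies $g_N^T(y-x_N)\ge0$, then $f(x_N)\le f(y)$ by convexity. Otherwise all $3mP$ steps were taken. Since $3mP\ge2\ell_J$, (4.2) gives $q^{6mP}\le K_J^{-8}$. By (4.3),

$$\|x_N-y\|^2\le4K_J^{-6}R^2\le R^2/\lambda_J.$$

From (2.1) we have $\frac12\|g(y)\|^2\le f(y)-f^*$, and hence

$$f(x_N)-f^*\le2\big(f(y)-f^*\big)+\|x_N-y\|^2.$$

In both cases, (4.3) and $P>N/(46m)$ yield

$$f(x_N)-f^*\le\frac{2R^2}{\lambda_J}\le8\cdot46^2\cdot4^{\log^*N}\,\frac{m^{2-p}R^2}{N^2}.$$

Each level stores a bounded number of vectors, because the sums in Algorithm 3.2 can be accumulated as they arise. $\square$

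Inequality (4.1) affects only the dependence on $\theta$. By (2.2), a single gradient step, with $z$ taken as its midpoint, is a $(1,1/2,2)$-routine. Starting from it gives the same dependence on $N$ for every fixed $\theta$.

**Corollary 4.3.** (i) *For fixed $a\in(0,1/2)$ and $\theta=N^{-a}$, the error is at most $LR^2N^{-2+2a(2-p)+o(1)}$, which is $o(LR^2N^{-p})$.*

(ii) *Fix $\theta\in(0,\pi/2)$. Suppose that $f$ is also $\mu$-strongly convex, with $L$ and $\mu$ known, and put $\kappa=L/\mu$. For $0<\varepsilon\le1/2$, an instance of Algorithm 2.1 reduces $f-f^*$ by the factor $\varepsilon$ in $O_\theta\big(2^{\log^*\kappa}\sqrt\kappa\,\ln(1/\varepsilon)\big)$ iterations.*

*Proof.* Part (i) follows by substitution. For (ii), we have $\|x_0-x^*\|^2\le2(f(x_0)-f^*)/\mu$. A run of length $N$ therefore multiplies the error by at most $C_\theta\kappa4^{\log^*N}/N^2$. Take the least $N$ for which this is at most $1/2$. Since $4^{\log^*N}=O(N)$, we have $N=O_\theta(\kappa)$, and so $\log^*N\le\log^*\kappa+O_\theta(1)$. Minimality now gives $N=O_\theta(2^{\log^*\kappa}\sqrt\kappa)$. Repeat the run $\lceil\log_2(1/\varepsilon)\rceil$ times, each time from the last iterate. $\square$

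## §5. The threshold $\pi/4$

When $\theta>\pi/4$, admissible steps can follow the queries of another method exactly. Translate $x_0$ to the origin, and suppose that $R>0$ is known. Targets of norm at most $2R$ are presented one at a time. Each may depend on everything observed up to the visit to the previous one.

The idea is to reach each target from a distant point whose gradient is nearly radial. Every failure to find such a point produces a distant point with a substantially larger function value, so failures are few. Put

$$\delta=\frac{\theta-\pi/4}{4},\qquad\eta=\sin\delta,\qquad R_1=\frac{2R}\eta,\qquad R_2=\frac{5R_1}\eta.$$

**Algorithm 5.1. (Following a sequence of targets)**

Step 0. *Take $\varepsilon>0$ and any unit vector $v$. Denote the current iterate by $x$.*

Step 1. *While $g(x)^Tv>\eta\|g(x)\|$ or $\|x+R_1v\|>4R_1$, take pursuit steps towards $-R_1v$.*

Step 2. *Choose $d$ with $\angle(d,-g(x))\le\theta$ and $\angle(d,v)\le\pi/4-3\delta$. Move along $d$ to the point $X$ with $\|X\|=R_2$.*

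Step 3. *If $2R_2\|g(X)\|\le\varepsilon$, stop.*

Step 4. *If $\angle(g(X),X)\le\theta-\delta$, move to the next target. Otherwise replace $v$ by $g(X)/\|g(X)\|$. Return to Step 1.*

**Theorem 5.2.** *Let $\pi/4<\theta<\pi/2$ and $0<\varepsilon\le LR^2$. All steps of Algorithm 5.1 are admissible. For every $M$, within $C_\theta\big(M+\ln(2LR^2/\varepsilon)\big)$ iterations it has either visited the first $M$ targets or stopped at a point with $f-f^*\le\varepsilon$. The constant $C_\theta$ depends only on $\theta$.*

*Proof.* In Step 1 write $\hat g=g(x)/\|g(x)\|$ and $r=-R_1v-x$. Convexity gives $\hat g^Tx\ge\hat g^Tx^*\ge-R$, so

$$\hat g^Tr\le R-R_1\hat g^Tv.$$

If $\hat g^Tv>\eta$, then $\hat g^Tr<-R$. If $\|r\|>4R_1$, then $\hat g^Tr\le R+R_1\le\frac\sigma2\|r\|$, because $R<R_1/10$ and $\sigma>1/\sqrt2$. In both cases Lemma 2.3 applies and $\|r\|>R$. Step 1 starts with $\|r\|\le2R_2=20R/\eta^2$, so it ends after $O_\theta(1)$ steps.

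At that moment $\|x\|\le5R_1=\eta R_2$ and $\angle(-g(x),v)\le\pi/2+\delta$. Rotating $-g(x)$ towards $v$ through an angle of at most $\theta$ gives the direction required in Step 2. The bound on $\|x\|$ implies $\angle(X,d)\le\delta$. Therefore

$$\angle(X,v)\le\pi/4-2\delta. \tag{5.1}$$

By convexity,

$$f(X)-f^*\le2R_2\|g(X)\|, \tag{5.2}$$

which justifies Step 3. Every target $w$ satisfies $\|w\|\le\eta R_2$, so $\angle(X-w,X)\le\delta$. Hence the move in Step 4 is admissible.

It remains to count the replacements of $v$. Suppose that two consecutive replacements occur at $X$ and $X'$. Between them $v=g(X)/\|g(X)\|$, and $\angle(X,v)>\pi/4+2\delta$. Applying (5.1) to $X'$ and then using (5.2), we obtain

$$\begin{aligned}f(X')-f(X)&\ge g(X)^T(X'-X)\\&\ge R_2\|g(X)\|\big(\cos(\pi/4-2\delta)-\cos(\pi/4+2\delta)\big)\\&\ge2\eta R_2\|g(X)\|\ \ge\ \eta\big(f(X)-f^*\big).\end{aligned}$$

Thus the error grows by a factor of at least $1+\eta$ from one replacement to the next. At every replacement, (2.1) and Step 3 give

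$$\frac{\varepsilon^2}{8R_2^2}\le f(X)-f^*\le2R_2^2.$$

There are therefore at most $1+2\ln(4R_2^2/\varepsilon)/\ln(1+\eta)$ replacements. Every other completed round visits a target, and every round takes $O_\theta(1)$ iterations. $\square$

**Corollary 5.3.** *Let $\pi/4<\theta<\pi/2$. Given $L$, $R$ and $N$, there is an instance of Algorithm 2.1 with $f(x_N)-f^*\le C_\theta LR^2/N^2$.*

*Proof.* Nesterov's method is Algorithm 3.4 with the call in Step 2 replaced by $y_j=\zeta_j=W_j-g(W_j)$. Using (2.2) in the derivation of (3.8), we get

$$2a_j^2\big(f(y_j)-f^*\big)+\|z_j-x^*\|^2\le R^2.$$

Also $\|y_j-x^*\|\le\|W_j-x^*\|$ by (2.2). By induction, all $W_j$ and $y_j$ lie within $R$ of $x^*$, and thus have norm at most $2R$.

Apply Algorithm 5.1 to $W_1,\dots,W_M,y_M$ with $\varepsilon=R^2/M^2$, and stop on reaching the last target. After $O_\theta(M)$ iterations the error is at most $2R^2/M^2$. Choose $M$ proportional to $N$. If $N$ is too small to allow $M\ge1$, stay at $x_0$, where the error is at most $R^2/2$. $\square$

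By [12], this order is optimal in high dimension even without the angle condition.

The next theorem shows that the hypothesis $\theta>\pi/4$ in Theorem 5.2 cannot be weakened, whatever deterministic algorithm is used. For a single target, the logarithmic cost becomes at least of order $(LR^2/\varepsilon)^{1/2}$. The proof hides the minimizer by the usual resisting oracle with local smoothing [5, 12].

**Theorem 5.4.** *Let $\theta\le\pi/4$ and $N\ge1$. Put*

$$n=2N+3,\quad L=1,\quad R=512(N+1)^{3/2},\quad\varepsilon=N+1,\quad w=(200,0,\dots,0),$$

*so that $LR^2/\varepsilon=2^{18}(N+1)^2$. Consider any deterministic instance of Algorithm 2.1 with $x_0=0$, which may also use function values at its iterates. There is a function satisfying Assumption 2.2 for which $x_k\ne w$ and $f(x_k)-f^*>\varepsilon$ for all $k\le N$.*

*Proof.* Write $x=(t,u)\in\mathbf R\times\mathbf R^{2N+2}$ and $\mathbf e=(1,0)$. For orthonormal vectors $v_0,\dots,v_N$, define

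$$\Phi_i(x)=4^{3-i}\Big(t\cos\frac{i\pi}6+\|u\|\sin\frac{i\pi}6\Big)\qquad(i=0,1,2),$$

$$\Phi_3(x)=\max\Big\{-128(N+1),\ \max_{0\le j\le N}\big(v_j^Tu-64j\big)\Big\}.$$

The function $H=\max_i\Phi_i$ is convex, $64$-Lipschitz and nondecreasing in $t$. Let

$$f(x)=\min_{x'}\big\{H(x')+\tfrac12\|x-x'\|^2\big\},$$

and denote the minimizing point by $\hat x$. Then $f$ is convex with a $1$-Lipschitz gradient, and $g(x)=x-\hat x\in\partial H(\hat x)$. In particular, $\|g(x)\|\le64$. Both $H$ and $f$ attain the minimum value $-128(N+1)$ at

$$u^*=-128(N+1)\sum_jv_j,\qquad t^*=-3\|u^*\|,$$

and this point has norm at most $R$.

We choose the $v_j$ during the run. When $x_k=(t_k,u_k)$ is produced, take $v_k$ orthogonal to $u_0,\dots,u_k$ and $v_0,\dots,v_{k-1}$. Compute $\hat x_k$, the value and the gradient from the function $H_k$ obtained from $H$ by omitting the terms with $j>k$. Since $\|x_k-\hat x_k\|\le64$, the term $j=k$ shows that

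$$H_k(\hat x_k)\ge-64(k+1).$$

For $j>k$, reflection in the hyperplane orthogonal to $(0,v_j)$ preserves $H_k$ and $x_k$, and so fixes $\hat x_k$. The omitted term with index $j$ therefore equals $-64j\le H_k(\hat x_k)$ at $\hat x_k$. Thus $H\ge H_k$ with equality at $\hat x_k$, and all the answers agree with $f$. Moreover,

$$f(x_k)-f^*\ge64(N+1)>\varepsilon\qquad(k\le N).$$

In particular, $g_k\ne0$.

We next locate the active pieces of $H$. Consider a point $x'\ne0$ with $\varphi=\angle(x',\mathbf e)$. For $i\le2$ we have $\Phi_i(x')=4^{3-i}\|x'\|\cos(\varphi-i\pi/6)$, while $\Phi_3(x')\le\|x'\|$. Since $4\cos(5\pi/12)>1$, it follows that

$$\Phi_{i-1}(x')>\Phi_i(x')\qquad\text{if }1\le i\le3\text{ and }\varphi<\frac{i\pi}6+\frac\pi4. \tag{5.3}$$

Put $\Omega=\{t\le\|u\|\}$ and $\Gamma=\{t\le-\|u\|\}$. The triangle inequality gives $\Omega+\Gamma\subset\Omega$. We prove by induction that $x_k-128\mathbf e\in\Omega$, which excludes $x_k=w$. The assertion holds for $k=0$. Assume it for $x=x_k$, where $k<N$, and write $g=g_k$ and $s=s_k$.

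If $\hat x\notin\Omega$, then only $\Phi_0$ is active at $\hat x$, by (5.3). Hence $g=64\mathbf e$ and $s\in\Gamma$, and the assertion follows for $x+s$.

Suppose that $\hat x\in\Omega$. We have $g-128\mathbf e\in\Gamma$ and

$$x+s-128\mathbf e=(\hat x+s)+(g-128\mathbf e).$$

It is therefore enough to show that $\hat x+s\in\Omega$. Since $g^T\mathbf e\ge0$ and $\theta\le\pi/4$, we have $s\in\Omega$. This settles the case $\hat x\in\Gamma$.

In the remaining case, $\varphi=\angle(\hat x,\mathbf e)$ lies in $[\pi/4,3\pi/4)$, and $\Phi_3$ is inactive by (5.3). In the plane spanned by $\mathbf e$ and $\hat x$, measure signed angles from $\mathbf e$ towards $\hat x$. The vector $g$ is a convex combination of the gradients of the active pieces. By (5.3), it lies in this plane at an angle $\psi\in[0,\varphi-\pi/4]$.

Let $a$ be the unit vector in this plane at the angle $\psi-\pi/4$. Then $a^T\hat x\le0$. Also $a^Ts\le0$, because $\angle(a,g)=\pi/4$. On the other hand, $\angle(a,\mathbf e)\le\pi/4$, so $a^Tx'>0$ for every $x'\notin\Omega$. Hence $\hat x+s\in\Omega$. $\square$

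## §6. Conclusion

On smooth convex problems with known $L$, the angle condition allows the rate $N^{-2+o(1)}$ for every fixed positive angle, without line searches or function values. For angles above $\pi/4$ and known $R$, it allows exactly the optimal order. These are worst-case results with large constants, and we make no claim about numerical performance.

Two questions remain open. We do not know whether the factor $4^{\log^*N}$ is necessary for $\theta\le\pi/4$: Theorem 5.4 rules out following arbitrary targets there, but it does not rule out another way to the order $N^{-2}$. We also do not know whether the dependence on $\theta$ in (1.4) is optimal.
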